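# Posterior Sampling for Constrained Reinforcement Learning: Bounded Violation and log² T Regret for Every Prior and Almost Every Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study posterior sampling in constrained Markov decision processes (CMDPs) under the average-cost criterion. Assuming strict feasibility and hitting times at most $H$, Provodin et al. (2023) state a Bayesian bound of $\tilde O(HS\sqrt{AT})$ on the regret and on each constraint violation. We improve both rates under the same assumptions, with a variant of their algorithm that does not need the horizon. The largest cumulative violation over the whole infinite run has finite expectation. The Bayesian regret is $O(\log^2T)$ for **every** prior and Lebesgue-almost every choice of objective and thresholds, with a constant that is polynomial for most choices. On the exceptional null set the regret remains $\tilde O(\sqrt T)$. Lower bounds show that $\log^2T$ is optimal, that the null set cannot be removed, and that a bound on the diameter cannot replace the bound on hitting times.

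## 1 Introduction

A learning agent must often keep several costs within budget while it minimizes another. The standard model for this is the CMDP (Altman, 1999). When the transitions are unknown, the agent is judged by its regret on the main cost and by how far it exceeds the budgets.

Posterior sampling explores by drawing a model from the posterior and acting optimally for it. The PSConRL algorithm of Provodin et al. (2023) applies this principle to average-cost CMDPs. With $S$ states, $A$ actions and hitting times at most $H$, their main theorem bounds the Bayesian regret of every cost component by $\tilde O(HS\sqrt{AT})$. Later regret bounds in this setting are also of order $\sqrt T$ or larger (Section 6).

The rate $\sqrt T$ is optimal when the instance may depend on $T$. A Bayesian learner, however, faces one fixed prior, and might do much better. There are three obstacles.

- An arbitrary prior can concentrate near ties between policies.
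- An optimal constrained policy is generally randomized and varies with the model, so a sampled policy need never be exactly optimal.
- Even the optimal stationary policy can overshoot a budget by order $\sqrt T$ through random fluctuations.

**Our main contribution** is an algorithm, PSConRL-F, that adds feedback to posterior sampling and overcomes these obstacles. It has bounded violation and, for almost every objective and threshold vector, $O(\log^2T)$ Bayesian regret. The prior may be singular and may correlate all transition probabilities. To our knowledge, this is the first polylogarithmic Bayesian regret bound for average-cost CMDPs.

Section 2 sets up the problem, and Section 3 gives the algorithm and the main theorem. The analysis is in Section 4 and the lower bounds are in Section 5. Section 6 discusses earlier work and Section 7 concludes.

## 2 Problem formulation

### 2.1 Constrained Markov Decision Processes

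A CMDP has $S\ge2$ states, $A\ge2$ actions and transitions $p$. It has an objective $c_0$, auxiliary costs $\mathbf c=(c_1,\dots,c_m)$ and thresholds $\tau\in[0,1]^m$. Each $c_i$ maps state-action pairs $x=(s,a)$ to $[0,1]$. We write $pv(x)=\sum_{s'}p(s'|x)v(s')$ and $\mathrm{sp}(v)=\max v-\min v$.

Let $t_{hit}(p)$ be the supremum of the expected hitting times between two states, over the stationary randomized policies for which all these times are finite. As in Provodin et al. (2023), $\Omega_*$ is the set of communicating $p$ with $t_{hit}(p)\le H$. By Lemma 5 below, this is exactly the class in which every stationary policy has expected hitting times at most $H$.

Let $\mathcal K(p)$ be the set of occupancy measures, that is, distributions $\mu$ on pairs with $\sum_a\mu(s,a)=\sum_x\mu(x)p(s|x)$ for all $s$. Each $\mu$ defines a policy $\pi_\mu(a|s)\propto\mu(s,a)$. The optimal loss is
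$$J_p=\min\{\langle\mu,c_0\rangle:\ \mu\in\mathcal K(p),\ \langle\mu,\mathbf c\rangle\le\tau\}.$$

### 2.2 The reinforcement learning problem

The true transitions $p_*$ are drawn from a known prior $f_1$. The costs and thresholds are known. The agent starts in a fixed state $s_1$ and generates pairs $x_t=(s_t,a_t)$ without resets. With $J_*=J_{p_*}$, define
$$BR_+(T)=\mathbb E\Big[\Big(\mathbb E\Big[\sum_{t\le T}(c_0(x_t)-J_*)\,\Big|\,p_*\Big]\Big)_+\Big],\qquad V_i(t)=\sum_{u\le t}(c_i(x_u)-\tau_i).$$
We bound $BR_+(T)$ and $\mathbb E\sup_t\max_iV_i(t)_+$. Neither allows a gain in one environment to offset a loss in another.

Provodin et al. (2023) print the positive part inside the sum over $t$. That quantity is linear in $T$ for every learner when the states are i.i.d. and the cost is a nonconstant function of the state. Their proof works with the expected signed sums, which our two quantities dominate.

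### 2.3 Assumptions

We use the assumptions of Provodin et al. (2023), without aperiodicity.

**Assumption 1.** The prior is supported on $\Omega_*$.

**Assumption 2.** There is $\gamma\in(0,1]$ such that, almost surely, some $\bar\mu\in\mathcal K(p_*)$ satisfies $\langle\bar\mu,c_i\rangle\le\tau_i-\gamma$ for all $i\ge1$.

Posterior samples inherit both properties almost surely. All transition functions in the analysis are assumed to have them.

## 3 Posterior sampling algorithm

**Linear programming.** Let $\mathrm{LP}(p;c,b)$ be the following program in $z=(\mu,\sigma)$:
$$\min\ \langle\mu,c\rangle\quad\text{s.t.}\quad\mu\in\mathcal K(p),\quad\sigma\ge0,\quad\langle\mu,\mathbf c\rangle+\sigma=b.$$
Let $z_p=(\mu_p,\sigma_p)$ solve $\mathrm{LP}(p;c_0,\tau)$. All ties are broken by fixed measurable rules.

**Bayes rule.** Let $\mathcal F_t$ be generated by the trajectory up to $s_t$ and the samples drawn before time $t$. The posterior of $p_*$ given $\mathcal F_t$ is $f_t$, where $f_{t+1}(dp)\propto p(s_{t+1}|x_t)f_t(dp)$.

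**Algorithm description.** Episode $k$ starts at time $t_k$, and $k(t)$ denotes the episode containing $t$. Every episode starts and ends in $s_1$. There are *main* episodes and *repair* episodes.

A main episode follows a plan $\hat z_k=(\hat\mu_k,\hat\sigma_k)$. The plan changes each coordinate of the sampled optimum by at most half its value, so as to push the *ledger*
$$Z(t)=\sum_{u\le t,\ u\text{ in a main episode}}\big(\mathbf c(x_u)+\hat\sigma_{k(u)}-\tau\big)$$
toward zero. Repair episodes maintain a small reserve in every budget.

> **Algorithm 1 (PSConRL-F).** Input: the prior $f_1$ and a minimum episode length $n_0$ (by default $1$). Set $t_1=1$. For $k=1,2,\dots$:
>
> 1. Draw $p_k\sim f_{t_k}$.
> 2. *Repair episode.* If $\max_iV_i(t_k-1)>-\log^2t_k$, let $\hat\mu_k$ minimize $\max_{i\ge1}(\langle\mu,c_i\rangle-\tau_i)$ over $\mathcal K(p_k)$.
> 3. *Main episode.* Otherwise, set $u_{k,i}=1$ if $Z_i(t_k-1)\ge0$, and $u_{k,i}=-1$ if not. Find the largest $r_k\in[0,1]$, and a corresponding $\hat z_k$, such that
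> $$\hat\mu_k\in\mathcal K(p_k),\qquad\langle\hat\mu_k,\mathbf c\rangle+\hat\sigma_k=\tau-r_ku_k,\qquad\tfrac12z_{p_k}\le\hat z_k\le\tfrac32z_{p_k}.$$
> 4. Play $\pi_k=\pi_{\hat\mu_k}$ until the first time $t_{k+1}\ge t_k+n_0$ at which the state is $s_1$.

Step 3 is feasible at $r_k=0$. Each episode requires one posterior sample and at most two linear programs.

**Main result.** Put $L=S+\log(2AmT)$ and $n=SA+m$. The symbol $\lesssim$ hides absolute constants only, and $C$ is an absolute constant that may change between occurrences.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $n_0\in[1,H]$ be an integer. Algorithm 1 satisfies the following.*

**(a) Bounded violation.**
$$\mathbb E\Big[\sup_{t\ge1}\max_iV_i(t)_+\Big]\lesssim\Big(\frac{H^2SA}{\gamma}\Big)^2\log(2m).$$
*Moreover, almost surely $\max_iV_i(t)<0$ for all large $t$.*

**(b) Regret for all costs.** *For every $T$,*
$$BR_+(T)\lesssim\frac H{n_0}\cdot\frac{H\sqrt{SALT}}\gamma+\frac{H^7SAL^2}{\gamma^2}.$$

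**(c) Regret for almost all costs.** *For every $T$,*
$$BR_+(T)\lesssim(K+H^3)\,\frac{H^4SA}{\gamma^2}\,L^2,$$
*where $K\in[1,\infty]$, defined in (5), depends only on the prior, the costs and the thresholds.*

*Fix the prior and $c_1,\dots,c_m$. Let $Q\subseteq[0,1]^n$ be an axis-parallel cube of pairs $(c_0,\tau)$, of side $\varsigma$, throughout which Assumption 2 holds with constant $\gamma$. For every $y>0$, the fraction of $Q$ on which $K>y$ is at most*
$$\frac{CHn^8}{\gamma\varsigma^2y}.$$

If Assumption 2 holds at $\tau$, it holds with $\gamma/2$ in a neighborhood of $\tau$. Countably many cubes therefore cover all admissible pairs. Hence, **for every prior, $BR_+(T)=O(\log^2T)$ for almost every admissible $(c_0,\tau)$.**

**Remark.** With $n_0=1$ the algorithm needs none of $T$, $H$, $\gamma$ and $K$. With $n_0=\lfloor H\rfloor$, the leading term of (b) is $\tilde O(HS\sqrt{AT}/\gamma)$. This is the bound of Provodin et al. (2023) times $1/\gamma$. Theorem 9(b) shows that a factor $1/\gamma$ is unavoidable once the violation is $o(\sqrt T)$. We have not optimized the powers of $H$, $S$ and $n$.

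## 4 Theoretical analysis

We begin with the basic property of posterior sampling (Osband et al., 2013; Ouyang et al., 2017). It follows from Step 1 by conditioning on the value of $t_k$.

**Lemma 4.** *Given $\mathcal F_{t_k}$, the transitions $p_k$ and $p_*$ are independent and identically distributed.*

The next lemma collects consequences of the hitting-time bound. For transitions $p,q$, put $d(x)=\|p(\cdot|x)-q(\cdot|x)\|_1$. Lemmas 5–8 are proved in Appendix A.

**Lemma 5.** *Let $p,q\in\Omega_*$ and let $\pi$ be any stationary policy.*

1. *All expected hitting times of $\pi$ are at most $H$. Its occupancy measure $\mu^{\pi,p}$ is unique and gives every state mass at least $1/(2H)$.*
2. *For a cost $c$, every solution of the Poisson equation $\langle\mu^{\pi,p},c\rangle+v(s)=\sum_a\pi(a|s)(c+pv)(s,a)$ has $\mathrm{sp}(v)\le H\,\mathrm{sp}(c)$.*
3. *We have $\|\mu^{\pi,p}-\mu^{\pi,q}\|_1\le H\langle\mu^{\pi,p},d\rangle$. If the left side is at most $1/(2H)$, then $\frac12\mu^{\pi,q}\le\mu^{\pi,p}\le\frac32\mu^{\pi,q}$.*

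**Reduced costs.** LP duality gives $\lambda_p\in\mathbb R^m_+$ and $h_p\in\mathbb R^S$ such that
$$\Delta_p(x):=c_0(x)-J_p+\lambda_p\cdot(\mathbf c(x)-\tau)+ph_p(x)-h_p(s)\ge0,$$
and such that the functional $R_p(\mu,\sigma):=\langle\mu,\Delta_p\rangle+\lambda_p\cdot\sigma$ vanishes at $z_p$.

Put $G=H/\gamma$. Averaging $\Delta_p$ over $\bar\mu$ gives $\gamma\|\lambda_p\|_1\le1$. Since $\Delta_p$ vanishes on the support of $\mu_p$, the function $h_p$ solves the Poisson equation of $\pi_{\mu_p}$ for the cost $c_0+\lambda_p\cdot\mathbf c$. Therefore
$$\|\lambda_p\|_1\le1/\gamma,\qquad\mathrm{sp}(h_p)\le2G,\qquad\Delta_p\le4G,\qquad|(p-q)h_p|\le Gd.\tag{1}$$
If $\mu\in\mathcal K(q)$ and $\langle\mu,\mathbf c\rangle+\sigma=\tau+\beta$, the flow equations give
$$R_p(\mu,\sigma)=\langle\mu,c_0\rangle-J_p+\lambda_p\cdot\beta+\langle\mu,(p-q)h_p\rangle.\tag{2}$$

**The margin.** After one redundant flow equation is dropped, the LP has full row rank by Lemma 5(1). Call a basis optimal if it is primal and dual feasible. The *margin* $\rho(p)$ is the largest $r\in[0,1]$ for which a single basis is optimal for all $\mathrm{LP}(p;c,b)$ with $\|c-c_0\|_\infty\le r$ and $\|b-\tau\|_\infty\le r$.

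Suppose $\rho=\rho(p)>0$. For $\|\beta\|_\infty\le\rho$, let $z(\beta)=(\mu(\beta),\sigma(\beta))$ be the solution given by this basis at $b=\tau+\beta$. If $\mu$ is feasible at the same $b$, optimality of $\mu(\beta)$ for the cost $c_0-\rho\,\mathrm{sign}(\mu-\mu(\beta))$ gives
$$\langle\mu-\mu(\beta),c_0\rangle\ge\rho\|\mu-\mu(\beta)\|_1.\tag{3}$$
In particular $z(0)=z_p$. Since $z(\cdot)$ is affine and is nonnegative at $\pm2\beta$ when $\|\beta\|_\infty\le\rho/2$,
$$\tfrac12z_p\le z(\beta)\le\tfrac32z_p\qquad\text{for }\|\beta\|_\infty\le\rho/2.\tag{4}$$
Thus $r_k\ge\rho(p_k)/2$ in every main episode. Define
$$\rho_*=\rho(p_*),\qquad\underline\rho=\inf_t\mathbb E[\rho_*|\mathcal F_t],\qquad K=\sup_{r>0}\frac{\mathbb P(\rho_*\le r)}r.\tag{5}$$

Three lemmas carry the proof. The first says that small transition errors cause no reduced cost, although they change the optimal policy. Its threshold is symmetric in $p$ and $q$, which lets us combine it with Lemma 4.

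**Lemma 6 (Clipping lemma).** *Let $d^+=d\cdot\mathbb 1\{d>\max(\rho(p),\rho(q))/(8GH)\}$. Then*
$$R_p(z_q)+R_q(z_p)\le4G\,\langle\mu_p+\mu_q,d^+\rangle.$$

The second controls the trajectory. Write
$$\ell_k=t_{k+1}-t_k,\quad d_k(x)=\|p_k(\cdot|x)-p_*(\cdot|x)\|_1,\quad\delta_t=d_{k(t)}(x_t),\quad W=H^2SAL.$$
A *main stretch* is the set of all main steps in some subinterval of $[T]=\{1,\dots,T\}$. A *repair stretch* is defined in the same way.

**Lemma 7 (Concentration lemma).** *For every $T$ there is an event $\mathcal E_T$, of probability at least $1-T^{-3}$, on which the following hold.*

1. *$\ell_k\lesssim HL$ whenever $t_k\le T$.*
2. *$\sum_{t\in I}\delta_t\lesssim\sqrt{SAL|I|}+SAHL$ for every $I\subseteq[T]$, and $\sum_{t\le T}\delta_t^2\lesssim SAHL^2$.*
3. *$\big\|\sum_{t\in I}(\mathbf c(x_t)-\langle\hat\mu_{k(t)},\mathbf c\rangle)\big\|_\infty\lesssim\sqrt{W|I|}+W$ for every stretch $I$.*
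4. *$\sum_{t\in I}r_{k(t)}\ge\underline\rho|I|/(64H)-CL$ for every main stretch $I$.*

The third shows that small margins are rare, whatever the prior.

**Lemma 8 (Margin lemma).** *For a cube $Q$ as in Theorem 3(c), the fraction of $Q$ on which $K>y$ is at most $CHn^8/(\gamma\varsigma^2y)$.*

### 4.1 Proof of Theorem 3

**Bounding regret of the main cost component.** A subscript $*$ stands for $p_*$. Let $Z^{\max}=\max_{t\le T}\|Z(t)\|_\infty$, and let $M$ be the number of repair steps up to $T$. At a step of a main episode $k$,
$$c_0(x_t)-J_*=\big[\Delta_*(x_t)+\lambda_*\cdot\hat\sigma_k\big]-\lambda_*\cdot\big[Z(t)-Z(t-1)\big]+h_*(s_t)-p_*h_*(x_t).$$
In expectation given $p_*$, we may replace $p_*h_*(x_t)$ by $h_*(s_{t+1})$. The $h_*$ terms then cancel over every complete episode. The first bracket is nonnegative, and a repair step costs at most $1$. By (1),
$$BR_+(T)\le\mathcal R+\frac{\mathbb EZ^{\max}}\gamma+\mathbb EM+2G,\qquad\mathcal R:=\mathbb E\sum_{t\le T\text{ main}}\big[\Delta_*(x_t)+\lambda_*\cdot\hat\sigma_{k(t)}\big].\tag{6}$$

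*Step 1: the reduced costs.* Put $\nu_k=\mu^{\pi_k,p_*}$. Given $(\mathcal F_{t_k},p_k,p_*)$, episode $k$ has expected length $\bar\ell_k\in[n_0,2H]$. It starts and ends in $s_1$, so its expected visit counts satisfy the flow equations. They therefore equal $\bar\ell_k\nu_k$. Completing the last episode gives
$$\mathcal R\le2H\,\mathbb E\sum_{k\text{ main},\,t_k\le T}R_*(\nu_k,\hat\sigma_k).\tag{7}$$

If $\langle\nu_k,d_k\rangle\le1/(2H^2)$, Lemma 5(3) shows that $\nu_k$ and $\hat\mu_k$ agree up to a factor $2$. Otherwise $1\le4H^4\langle\nu_k,d_k^2\rangle$. So for any function $0\le F\le\bar F$,
$$\begin{aligned}\langle\nu_k,F\rangle&\le2\langle\hat\mu_k,F\rangle+4H^4\bar F\langle\nu_k,d_k^2\rangle,\\ \langle\hat\mu_k,F\rangle&\le2\langle\nu_k,F\rangle+4H^4\bar F\langle\nu_k,d_k^2\rangle.\end{aligned}\tag{8}$$
The first line with $F=\Delta_*$, together with $\hat z_k\le\frac32z_{p_k}$, yields
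$$R_*(\nu_k,\hat\sigma_k)\le3R_*(z_{p_k})+16GH^4\langle\nu_k,d_k^2\rangle.$$

Let $\kappa=\rho_*/(8GH)$, $\psi(u)=u\mathbb 1\{u>\kappa\}$ and $\mathbb E_k=\mathbb E[\,\cdot\,|\mathcal F_{t_k}]$. Apply Lemma 6 to $(p_*,p_k)$. The resulting function $d_k^+$ is symmetric in the pair, so two uses of Lemma 4 give
$$\mathbb E_kR_*(z_{p_k})\le2G\,\mathbb E_k\langle\mu_{p_*}+\mu_{p_k},d_k^+\rangle=4G\,\mathbb E_k\langle\mu_{p_k},d_k^+\rangle\le8G\,\mathbb E_k\langle\hat\mu_k,\psi(d_k)\rangle.$$
The second line of (8) now gives
$$\mathbb E_kR_*(\nu_k,\hat\sigma_k)\lesssim G\,\mathbb E_k\langle\nu_k,\psi(d_k)+H^4d_k^2\rangle.$$
The event that $k$ appears in (7) is $\mathcal F_{t_k}$-measurable. Using $\bar\ell_k\ge n_0$, we return to actual visits:
$$\mathcal R\lesssim\frac{HG}{n_0}\Big(\mathbb E\sum_{t\le T}\big[\psi(\delta_t)+H^4\delta_t^2\big]+H^5\Big).$$
The term $H^5$ covers the steps of the last episode after $T$, whose expected number is at most $2H$.

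Let $X=\sum_{t\le T}\psi(\delta_t)$. The set $I=\{t\le T:\delta_t>\kappa\}$ has size at most $\min\{T,X/\kappa\}$. On $\mathcal E_T$, Lemma 7(2) therefore gives $X\lesssim\min\{\sqrt{SALT},SAL/\kappa\}+SAHL$. Outside $\mathcal E_T$ we use $\delta_t\le2$. Hence
$$\mathcal R\lesssim\frac{HG}{n_0}\,\mathbb E\min\Big\{\sqrt{SALT},\frac{GHSAL}{\rho_*}\Big\}+\frac{H^7SAL^2}\gamma.\tag{9}$$

*Step 2: the ledger.* Work on $\mathcal E_T$, and fix $i$ and $t\le T$. Episode 1 is a main episode. So there is a last main episode $k$ with $t_k\le t$ and $Z_i(t_k-1)\le0$. Let $I$ be the set of main steps after that episode and up to time $t$.

Every episode $k'$ that meets $I$ has $u_{k',i}=1$, so its plan lowers $Z_i$ by $r_{k'}$ per step. The increments of $Z_i$ are at most $3$ in absolute value. By Lemma 7(1), (3) and (4),
$$Z_i(t)\le C\big(\sqrt{W|I|}+W\big)-\frac{\underline\rho|I|}{64H}.$$
The same bound holds for $-Z_i(t)$, starting from the last main episode with $Z_i(t_k-1)\ge0$. Maximizing over $|I|\le T$ gives
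$$Z^{\max}\lesssim W+\min\{\sqrt{WT},\,HW/\underline\rho\}.\tag{10}$$

*Step 3: the repairs.* A repair plan has $\langle\hat\mu_k,c_i\rangle\le\tau_i-\gamma$ for all $i\ge1$. On $\mathcal E_T$, Lemma 7(3) shows that every repair stretch $I$ satisfies
$$\sum_{t\in I}(c_i(x_t)-\tau_i)\le-\gamma|I|/2+CW/\gamma.\tag{11}$$
Suppose $M>0$. Let $k$ be the last repair episode with $t_k\le T$, and let $M'$ count the repair steps before it. Slacks are nonnegative, so the main steps contribute at most $Z^{\max}$ to each $V_i$. For the index $i$ that triggered episode $k$,
$$-\log^2T\le V_i(t_k-1)\le Z^{\max}-\gamma M'/2+CW/\gamma.$$
Since $M\le M'+\ell_k$,
$$M\lesssim(Z^{\max}+L^2)/\gamma+W/\gamma^2.\tag{12}$$

*Step 4: averaging over the prior.* Outside $\mathcal E_T$ we have $Z^{\max}\le3T$ and $M\le T$. Substituting (9), (10) and (12) in (6),
$$BR_+(T)\lesssim\frac{HG}{n_0}\mathbb E\min\Big\{\sqrt{SALT},\frac{GHSAL}{\rho_*}\Big\}+\frac1\gamma\mathbb E\min\Big\{\sqrt{WT},\frac{HW}{\underline\rho}\Big\}+\frac{H^7SAL^2}{\gamma^2}.\tag{13}$$
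Taking the first entry of each minimum proves (b).

For (c), stop at the first $t$ with $\mathbb E[\rho_*|\mathcal F_t]<r$. If this time is finite, Markov's inequality shows that $\rho_*\le2r$ has conditional probability at least $1/2$. Therefore
$$\mathbb P(\underline\rho<r)\le2\,\mathbb P(\rho_*\le2r)\le4Kr.$$
For $\rho\in\{\rho_*,\underline\rho\}$ and $a,b>0$, it follows that
$$\mathbb E\min\{a,b/\rho\}=\int_0^a\mathbb P(\rho<b/y)\,dy\le b+4Kb\,(\log(a/b))_+.$$
Both minima in (13) have $a/b\le\sqrt T$. So the first two terms of (13) are $\lesssim KH^4SAL^2/\gamma^2$. Together with Lemma 8, this proves (c).

**Bounding regret of auxiliary cost components.** Fix $t\ge2$ and work on $\mathcal E_t$. Let $k$ be the last main episode with $t_k\le t$. Then $V_i(t_k-1)\le-\log^2t_k$, and the steps after episode $k$ and up to $t$ form a repair stretch. Put $D=H^2SA/\gamma$. By (11) and Lemma 7(1),
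$$\begin{aligned}V_i(t)&\le CD\big(S+\log(2Amt)\big)-\log^2t_k-\gamma(t-t_k)/2\\&\le CD\big(S+\log(2Amt)\big)-\min\{\log^2(t/2),\,\gamma t/4\}.\end{aligned}$$
Since $D\ge\max\{S,A,1/\gamma\}$, the last expression is at most $CD^2\log(2m)$ for all $t$. It also tends to $-\infty$.

Outside $\mathcal E_t$ we have $V_i(t)\le t$, and $\sum_tt\,\mathbb P(\mathcal E_t^c)<2$. This gives the bound in (a). The Borel–Cantelli lemma gives the almost sure statement. ∎

## 5 Lower bounds

**Theorem 9.** *Each statement below holds with $S=A=2$ and $m=1$.*

**(a) The rate is optimal.** *There are a prior, a cost $c_1$ and an open set of pairs $(c_0,\tau)$, satisfying Assumptions 1 and 2, on which every algorithm has $BR_+(T)=\Omega(\log^2T)$.*

**(b) The null set and the factor $1/\gamma$ are necessary.** *For each $\gamma\le1/4$ there is a known CMDP, satisfying the assumptions with $H=2$, on which every algorithm has $\gamma BR_+(T)+\mathbb EV_1(T)_+=\Omega(\sqrt T)$. The implied constant is absolute.*

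**(c) A diameter bound is not enough.** *There are known transitions of diameter $1$, a cost $c_1$ and an open set of strictly feasible pairs $(c_0,\tau)$ on which every algorithm has $\max_{t\le T}\{BR_+(t)+\mathbb EV_1(t)_+\}=\Omega(\sqrt T)$.*

The proof is in Appendix B.

## 6 Related work

Singh et al. (2020) give a worst-case lower bound of order $\sqrt T$ on a weighted sum of regret and violation. For ergodic CMDPs, Chen et al. (2022) obtain $\tilde O(\sqrt T)$ regret and polylogarithmic violation. Their algorithm is given the horizon, the feasibility gap, and the mixing and hitting times. Yu et al. (2026) obtain $\tilde O(\sqrt T)$ for both quantities with an efficient algorithm in weakly communicating CMDPs.

Agarwal et al. (2022) and Provodin et al. (2023, 2024) analyze posterior sampling under the average-cost criterion. In episodic problems, Kalagarla et al. (2023) combine posterior sampling with bounded violation and $\tilde O(\sqrt T)$ regret, and Goo and Hong (2026) prove its minimax optimality without constraints.

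| Work | Regret | Violation | Class | Setting |
|---|---|---|---|---|
| Chen et al. (2022) | $\tilde O(\sqrt T)$ | polylog $T$ | ergodic | frequentist |
| Yu et al. (2026) | $\tilde O(\sqrt T)$ | $\tilde O(\sqrt T)$ | weakly communicating | frequentist |
| Provodin et al. (2023) | $\tilde O(\sqrt T)$ | $\tilde O(\sqrt T)$ | $\Omega_*$ | Bayesian |
| Provodin et al. (2024) | $\tilde O(\sqrt T)$ | $\tilde O(\sqrt T)$ | bounded diameter | Bayesian |
| This work, all costs | $\tilde O(\sqrt T)$ | $O(1)$ | $\Omega_*$ | Bayesian |
| This work, almost all costs | $O(\log^2T)$ | $O(1)$ | $\Omega_*$ | Bayesian |

Lai (1987) established the $\log^2T$ Bayes rate for bandits with smooth priors, and Theorem 9(a) adapts that phenomenon. Atsidakou et al. (2023) give finite-time bounds of this kind. Jiang and Ye (2024) use optimal bases to obtain instance-dependent sample complexities for CMDPs. An instance-dependent bound does not by itself give a Bayesian rate, because its constant need not be integrable. It matters in (13) that the margin appears only to the first power.

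Several of our tools have precedents.

- Steering budgets by perturbing an LP solution within its basis is used for bandits with knapsacks by Flajolet and Jaillet (2015) and Kumar and Kleinberg (2022).
- Falling back on a safe policy when a reserve runs low is the idea of conservative bandits (Wu et al., 2016).
- Clipping small errors comes from Simchowitz and Jamieson (2019).
- Lemma 8 is a smoothed analysis in the sense of Spielman and Teng (2004). As in Bach et al. (2025), it counts pivots by showing that perturbations keep slacks and multipliers away from zero.

The parts we believe to be new are the symmetric clipping lemma, the control of the ledger through the posterior mean of the margin, and the use of a maximal inequality to dispense with smoothness of the prior.

## 7 Conclusion

Under the assumptions of Provodin et al. (2023), posterior sampling with feedback has bounded violation and, for almost every objective and threshold vector, the optimal Bayesian regret rate $\log^2T$. The best dependence on $H$, $S$, $A$ and $m$ at this rate remains open.

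## References

- M. Agarwal, Q. Bai, V. Aggarwal. Regret guarantees for model-based reinforcement learning with long-term average constraints. UAI, 2022.
- E. Altman. *Constrained Markov Decision Processes*. 1999.
- A. Atsidakou, B. Kveton, S. Katariya, C. Caramanis, S. Sanghavi. Finite-time logarithmic Bayes regret upper bounds. NeurIPS, 2023.
- E. Bach, A. Black, S. Huiberts, S. Kafer. Beyond smoothed analysis: analyzing the simplex method by-the-book. arXiv:2510.21613, 2025.
- L. Chen, R. Jain, H. Luo. Learning infinite-horizon average-reward Markov decision processes with constraints. ICML, 2022.
- A. Flajolet, P. Jaillet. Logarithmic regret bounds for bandits with knapsacks. arXiv:1510.01800, 2015.
- T. Goo, K. Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.
- J. Jiang, Y. Ye. Achieving instance-dependent sample complexity for constrained Markov decision process. arXiv:2402.16324, 2024.
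- K. Kalagarla, R. Jain, P. Nuzzo. Safe posterior sampling for constrained MDPs with bounded constraint violation. Preprint, 2023.
- R. Kumar, R. Kleinberg. Non-monotonic resource utilization in the bandits with knapsacks problem. arXiv:2209.12013, 2022.
- T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 1987.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. 2020.
- I. Osband, D. Russo, B. Van Roy. (More) efficient reinforcement learning via posterior sampling. NeurIPS, 2013.
- Y. Ouyang, M. Gagrani, A. Nayyar, R. Jain. Learning unknown Markov decision processes: a Thompson sampling approach. NeurIPS, 2017.
- D. Provodin, P. Gajane, M. Pechenizkiy, M. Kaptein. Provably efficient exploration in constrained reinforcement learning: posterior sampling is all you need. arXiv:2309.15737, 2023.
- D. Provodin, M. Kaptein, M. Pechenizkiy. Efficient exploration in average-reward constrained reinforcement learning: achieving near-optimal regret with posterior sampling. ICML, 2024.
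- W. Rudin. *Real and Complex Analysis*, 3rd ed. 1987.
- M. Simchowitz, K. Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. NeurIPS, 2019.
- R. Singh, A. Gupta, N. Shroff. Learning in Markov decision processes under constraints. arXiv:2002.12435, 2020.
- D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. *Journal of the ACM*, 2004.
- T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, M. Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. HP Labs report, 2003.
- Y. Wu, R. Shariff, T. Lattimore, C. Szepesvári. Conservative bandits. ICML, 2016.
- K. Yu, S. Bae, D. Lee. Learning infinite-horizon average-reward CMDPs via state augmentation. arXiv:2609.39093, 2026.

## Appendix A. Omitted details for Section 4

### A.1 Proof of Lemma 5

(1) Mix $\pi$ with the uniform policy, giving the latter weight $\varepsilon>0$. The mixture is irreducible because $p$ is communicating, so its expected hitting times are at most $H$. An expected hitting time is a sum of tail probabilities, each continuous in $\varepsilon$. Fatou's lemma gives the same bound for $\pi$. Thus $\pi$ is irreducible and its mean return times are at most $H+1\le2H$. The stationary masses are their reciprocals.

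(2) By optional stopping, $v(s)-v(s')$ is the expected sum of $c(x_t)-\langle\mu^{\pi,p},c\rangle$ from $s$ until $s'$ is hit. This is at most $H\,\mathrm{sp}(c)$.

(3) Let $\|c\|_\infty\le1$, and let $v$ solve the Poisson equation for $c$ under $q$. Averaging that equation over $\mu^{\pi,p}$ gives
$$\langle\mu^{\pi,p}-\mu^{\pi,q},c\rangle=\langle\mu^{\pi,p},(p-q)v\rangle\le\tfrac12\mathrm{sp}(v)\langle\mu^{\pi,p},d\rangle\le H\langle\mu^{\pi,p},d\rangle.$$
If the $\ell_1$ distance is at most $1/(2H)$, the two masses of each state differ by at most $1/(4H)$. This is at most half of either mass. The two measures share the same action probabilities, so the last claim follows. ∎

### A.2 Proof of the clipping lemma (Lemma 6)

By symmetry, assume $\rho:=\rho(p)\ge\rho(q)$. Put $\kappa=\rho/(8GH)$ and $\Gamma=R_p(z_q)+R_q(z_p)$. By (1) and (2),
$$\Gamma=\langle\mu_q,(p-q)h_p\rangle+\langle\mu_p,(q-p)h_q\rangle\le G\langle\mu_p+\mu_q,d\rangle.$$

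*Case 1: $\langle\mu_p+\mu_q,d\rangle\ge4\kappa$.* Pairs with $d\le\kappa$ contribute at most $2\kappa$ to this inner product. Hence $\Gamma\le2G\langle\mu_p+\mu_q,d^+\rangle$.

*Case 2: $\langle\mu_p+\mu_q,d\rangle<4\kappa$.* Here $\rho>0$. Let $\tilde\mu$ be the occupancy measure of $\pi_{\mu_q}$ under $p$, and put $\tilde z=(\tilde\mu,\sigma_q)$. Lemma 5(3) gives
$$\|\tilde\mu-\mu_q\|_1\le H\langle\mu_q,d\rangle\le\rho/(2H),\qquad\tfrac12z_q\le\tilde z\le\tfrac32z_q.$$
The point $\tilde z$ is feasible for $\mathrm{LP}(p;c_0,\tau+\beta)$, where $\beta=\langle\tilde\mu-\mu_q,\mathbf c\rangle$ has $\|\beta\|_\infty\le\rho/2$. Let $z'=(\mu',\sigma')=z(\beta)$ be the optimum of that program. By (4), $\frac12z_p\le z'\le\frac32z_p$.

These comparisons imply $R_p(z')=R_q(\tilde z)=0$ and $\Gamma\le2\Gamma'$, where $\Gamma':=R_p(\tilde z)+R_q(z')$. Both $\tilde\mu$ and $\mu'$ lie in $\mathcal K(p)$ and correspond to the same $\beta$. So (2) gives
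$$R_p(\tilde z)=R_p(\tilde z)-R_p(z')=\langle\tilde\mu-\mu',c_0\rangle,$$
$$R_q(z')=R_q(z')-R_q(\tilde z)=\langle\mu'-\tilde\mu,\,c_0+(q-p)h_q\rangle.$$
The first identity and (3) show that $\rho\|\tilde\mu-\mu'\|_1\le\Gamma'$. Adding the two identities and using (1),
$$\Gamma'\le G\kappa\|\tilde\mu-\mu'\|_1+G\langle\mu'+\tilde\mu,d^+\rangle\le\tfrac18\Gamma'+\tfrac32G\langle\mu_p+\mu_q,d^+\rangle.$$
Thus $\Gamma\le\frac{24}7G\langle\mu_p+\mu_q,d^+\rangle$. ∎

### A.3 Proof of the concentration lemma (Lemma 7)

We exclude $O(SAmT^2)$ events, each of probability at most $e^{-C_0L}$. For a large absolute constant $C_0$, their union has probability at most $T^{-3}$. At most $T$ episodes start by time $T$.

(1) From any state, $s_1$ is hit within $\lceil2H\rceil$ steps with probability at least $1/2$. Given $\mathcal F_{t_k}$, the length $\ell_k$ is therefore stochastically dominated by $4H$ times a geometric variable of mean $2$. Hence
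$$\mathbb E_k\,e^{\ell_k/(16H)}\le2,\tag{14}$$
and Markov's inequality proves the claim.

(2) The empirical distribution of $j$ independent draws on $S$ points has $\ell_1$ error at least $\varepsilon$ with probability at most $2^Se^{-j\varepsilon^2/2}$ (Weissman et al., 2003). Apply this, given $p_*$, to the first $j\le T$ successors of each pair.

Let $N_k(x)$ count the visits to $x$ before $t_k$. Whenever $t_k\le T$, each visited row of $p_*$ is then within $C\sqrt{L/N_k(x)}$ of its empirical estimate. For each $k$, Lemma 4 gives the corresponding statement about $p_k$ the same probability. Thus $d_k(x)\lesssim\sqrt{L/\max\{1,N_k(x)\}}$.

By part (1), at the $j$-th visit to $x$ we have $N_k(x)\ge j/2$ unless $j\lesssim HL$. So $\delta_t\lesssim\sqrt{L/j}$, except at $O(SAHL)$ steps, where we use $\delta_t\le2$. Summing and applying the Cauchy–Schwarz inequality over pairs gives both claims.

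(3) Fix $i$, and let $v_k$ solve the Poisson equation for $(\pi_k,p_k,c_i)$. Then $\mathrm{sp}(v_k)\le H$. In episode $k$,
$$c_i(x_t)-\langle\hat\mu_k,c_i\rangle=\big[v_k(s_t)-v_k(s_{t+1})\big]+(p_*-p_k)v_k(x_t)+\xi_t,$$
where
$$\xi_t=\big[c_i(x_t)+p_kv_k(x_t)-v_k(s_t)-\langle\hat\mu_k,c_i\rangle\big]+\big[v_k(s_{t+1})-p_*v_k(x_t)\big].$$
The term $v_k(s_t)-v_k(s_{t+1})$ sums to zero over a complete episode. Its sum over a stretch is therefore at most $2H$ in absolute value. The next term is at most $H\delta_t$ in absolute value, and part (2) applies.

Finally, $|\xi_t|\le3H$, and $\xi_t$ has mean zero given $(\mathcal F_t,p_{k(t)},p_*)$. Whether $t$ is the $j$-th main step is known at time $t$, and likewise for repair steps. Apply Azuma's inequality to each range of indices $j$. It gives $|\sum_{t\in I}\xi_t|\lesssim H\sqrt{L|I|}$ for all stretches.

(4) Put $\bar\rho_k=\mathbb E_k\rho(p_k)$. By Lemma 4, $\bar\rho_k=\mathbb E_k\rho_*\ge\underline\rho$. Since $e^{-u}\le1-u/2$ on $[0,1]$, we have $\mathbb E_k\,e^{\bar\rho_k/2-\rho(p_k)}\le1$.

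Apply Markov's inequality to the resulting supermartingales and to those given by (14), once for each range of main-episode indices. It follows that any $j$ consecutive main episodes starting by time $T$ satisfy
$$\sum\rho(p_k)\ge j\underline\rho/2-CL,\qquad\sum\ell_k\le16Hj+CHL.$$
A main stretch $I$ consists of some number $j$ of consecutive complete main episodes and at most two partial ones. Hence $j\ge|I|/(16H)-CL$. Each complete episode contributes at least $r_k\ge\rho(p_k)/2$ to $\sum_{t\in I}r_{k(t)}$, which proves the claim. ∎

### A.4 Proof of the margin lemma (Lemma 8)

Write $Q=Q_c\times Q_b$, with objectives $c\in Q_c$ and thresholds $b\in Q_b$. A *segment* of a cube is a maximal axis-parallel line segment in it. In Steps 1–3, $p$ is fixed.

**Step 1: the cells.** Consider the bases $B$ that are primal feasible for some $b\in\mathbb R^m$. By Lemma 5(1), each contains a pair at every state. Let $P_B$ be the set of $b$ at which $B$ is primal feasible, and $D_B$ the set of $c$ at which it is dual feasible. Then $B$ is optimal exactly on the convex cell $D_B\times P_B$.

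Each factor contains a point at which its defining inequalities are far from tight.

- Let $\mu_B^\circ$ be the occupancy measure of the policy that is uniform over the basic actions at each state. Let $\sigma_B^\circ$ be $1$ on the basic slacks and $0$ elsewhere. At $b_B=\langle\mu_B^\circ,\mathbf c\rangle+\sigma_B^\circ\in[0,2]^m$ the basic solution is $(\mu_B^\circ,\sigma_B^\circ)$. All its basic variables are at least $1/(2HA)$.
- Let $c_B(x)=\mathbb 1\{x\notin B\}-\sum_{i:\sigma_i\notin B}c_i(x)\in[-m,1]$. For this objective the dual solution of $B$ has $h=0$ and $\lambda_i=\mathbb 1\{\sigma_i\notin B\}$. All nonbasic reduced costs equal $1$.

So no basic variable vanishes identically in $b$, and no nonbasic reduced cost vanishes identically in $c$. Call $(c,b)$ *generic* if none of them vanishes there. This excludes finitely many hyperplanes. At a generic feasible point the optimal basis is unique. A *pivot* is a point of a segment at which this basis changes.

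Put $\alpha=\varsigma/n^2$ and
$$D_B^\alpha=(1-\alpha)D_B+\alpha c_B,\qquad P_B^\alpha=(1-\alpha)P_B+\alpha b_B.$$
On $D_B^\alpha$ the nonbasic reduced costs are at least $\alpha$. On $P_B^\alpha$ the basic variables are at least $\alpha/(2HA)$.

Let $Q_c^+$ be $Q_c$ enlarged by $\varsigma/n$ on every side. Its volume is at most $e^2$ times that of $Q_c$. The contraction $c\mapsto(1-\alpha)c+\alpha c_B$ maps $D_B\cap Q_c$ into $D_B^\alpha\cap Q_c^+$, and its Jacobian is at least $1/2$. The same argument applies to thresholds. Writing $\Pr_F$ for the uniform distribution on $F$, we get
$$\Pr\nolimits_{Q_c}(D_B)\le2e^2\Pr\nolimits_{Q_c^+}(D_B^\alpha),\qquad\Pr\nolimits_{Q_b}(P_B)\le2e^2\Pr\nolimits_{Q_b^+}(P_B^\alpha).\tag{15}$$

**Step 2: gradient jumps.** Let $\Phi$ be convex or concave, and piecewise affine, on a cube of side $\varsigma$ and dimension $n'\le n$. Suppose each partial derivative stays in an interval of length $U$. We claim that, on a uniformly random segment parallel to a given axis, the $\ell_1$ norms of the jumps of $\nabla\Phi$ have expected sum at most $n^2U$.

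Let $F$ be a facet between two affine pieces, with area $|F|$ and unit normal $\omega_F$. By continuity of $\Phi$, the gradient jumps across $F$ by $\pm j_F\omega_F$ for some $j_F\ge0$. A random segment parallel to axis $l$ crosses $F$ with probability $|F||\omega_{F,l}|/\varsigma^{n'-1}$. Since $\partial_l\Phi$ is monotone along such a segment,
$$\sum_F|F|\,j_F\,\omega_{F,l}^2\le U\varsigma^{n'-1}.$$
Summing over $l$ gives $\sum_F|F|j_F\le nU\varsigma^{n'-1}$. The claim follows because $|\omega_{F,l}|\,\|\omega_F\|_1\le n$.

**Step 3: counting pivots.** We show that a uniformly random segment of $Q$, parallel to any given axis, has $\lesssim Hn^5/(\gamma\varsigma)$ pivots on average.

First take a segment $\{c\}\times Y$ in a threshold direction, oriented positively. Let $e_B(Y)$ indicate that $Y$ leaves the interior of $P_B$ before its endpoint. Almost surely the number of pivots is $\sum_B\mathbb 1\{c\in D_B\}e_B(Y)$. Since $c$ and $Y$ are independent, (15) bounds its mean by
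$$2e^2\,\mathbb E_{c\sim Q_c^+}\,\mathbb E_Y\sum_B\mathbb 1\{c\in D_B^\alpha\}e_B(Y).$$
Consider a pivot from $B$ to $B'$ counted by this sum. Let $\lambda,\lambda'$ be the multipliers of the two bases, and $\Delta,\Delta'$ their reduced costs on pairs. Some variable enters the basis.

- If it is a slack $\sigma_i$, then $\lambda_i\ge\alpha$ and $\lambda_i'=0$.
- If it is a pair $x$, then $\Delta(x)\ge\alpha$. Since $\Delta$ and $\Delta'$ are nonnegative and vanish on $B$ and $B'$ respectively,
$$\frac\alpha{2HA}\le\langle\mu_{B'}^\circ-\mu_B^\circ,\Delta-\Delta'\rangle=(\lambda-\lambda')\cdot\langle\mu_{B'}^\circ-\mu_B^\circ,\mathbf c\rangle\le\|\lambda-\lambda'\|_1.$$

In both cases $\lambda$ jumps by at least $\alpha/(2HA)$. The optimal value is convex in $b$, with gradient $-\lambda$. For $c\in Q_c^+$ we have $\mathrm{sp}(c)\le2$, so Assumption 2 gives $\|\lambda\|_1\le2/\gamma$ on $Q_b$. By Step 2, the mean number of pivots is $\lesssim HAn^2/(\alpha\gamma)\le Hn^5/(\gamma\varsigma)$.

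For a segment $Y\times\{b\}$ in an objective direction, exchange the roles of the two factors. The second inequality of (15) reduces the count to pivots out of bases $B$ with $b\in P_B^\alpha$, for $b$ uniform on $Q_b^+$. Infeasible $b$ contribute nothing.

At such a pivot some basic variable drops from at least $\alpha/(2HA)$ to $0$. A slack changes by at most $\|\mu-\mu'\|_1$, so the optimal measures on the two sides satisfy $\|\mu-\mu'\|_1\ge\alpha/(2HA)$. The optimal value is concave in $c$, with gradient $\mu$. Step 2 with $U=1$ gives the same bound.

**Step 4: averaging over the prior.** On each segment $Y$ of $Q$, mark the two endpoints. If $Y$ contains a point that is generic for $p$, also mark the pivots of $p$. Let $\eta_Y$ be the average over $p\sim f_1$ of the counting measure of the marks. These objects are measurable because the cells are semialgebraic in $(p,c,b)$. By Step 3 and Fubini's theorem, the total mass of $\eta_Y$ is on average $\lesssim Hn^5/(\gamma\varsigma)$.

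By Fubini's theorem again, almost every $\theta=(c_0,\tau)\in Q$ is generic for $f_1$-almost every $p$. Fix such a $\theta$, and let $Y_1,\dots,Y_n$ be the segments through it. Suppose that none of them has a mark of $p$ within distance $nr$ of $\theta$. By convexity, the cell of $\theta$ then contains an $\ell_1$ ball around $\theta$ of radius greater than $nr$. Hence $\rho(p)>r$. It follows that
$$\mathbb P(\rho_*\le r)\le\sum_l\eta_{Y_l}([\theta_l-nr,\theta_l+nr]),\qquad\text{so}\qquad K\le2n\sum_l\mathcal M\eta_{Y_l}(\theta_l),$$
where $\mathcal M\eta(u)=\sup_{r>0}\eta([u-r,u+r])/(2r)$.

The Hardy–Littlewood inequality says that, for a finite measure $\eta$ on $\mathbb R$, the set $\{\mathcal M\eta>y\}$ has length at most $3\eta(\mathbb R)/y$ (Rudin, 1987, Theorem 7.4). If $K>y$, then $\mathcal M\eta_{Y_l}(\theta_l)>y/(2n^2)$ for some $l$. Apply the inequality on every segment and average. The fraction of $Q$ with $K>y$ is
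$$\lesssim n\cdot\frac{n^2}{\varsigma y}\cdot\frac{Hn^5}{\gamma\varsigma}=\frac{Hn^8}{\gamma\varsigma^2y}.\qquad∎$$

## Appendix B. Omitted details for Section 5

In all three constructions the states are $\{0,1\}$.

**Proof of Theorem 9(a).** The actions are $\{1,2\}$. Let $c_1\equiv0$ and $\tau\in(1/2,1)$. Every pair leads to a uniformly random state, except $(0,2)$, which leads to state $1$ with probability $\theta$. Let $\theta$ be uniform on $[1/4,3/4]$. The assumptions hold with $H=4$ and $\gamma=1/2$.

Take $c_0(0,\cdot)\in(0.9,1)$ and $c_0(1,\cdot)\in(0,0.1)$. Put $g_a=c_0(0,a)-\min_{a'}c_0(1,a')\in(0.8,1)$. The optimality equations give
$$h(0)-h(1)=\min\{g_1,\ g_2/(\theta+\tfrac12)\}\le1.$$
The two actions at state $0$ tie at $\theta_0=g_2/g_1-\frac12\in(\frac38,\frac58)$. Let $\varepsilon\le1/8$. At $\theta_-=\theta_0-\varepsilon$, action $2$ has reduced cost $g_1\varepsilon$. At $\theta_+=\theta_0+\varepsilon$, action $1$ has reduced cost $g_1\varepsilon/(\theta_++\frac12)$. Both are at least $\varepsilon/2$.

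Let $N_a$ count the visits to $(0,a)$ up to time $T$. The expected regrets under $\theta_\pm$ satisfy
$$\mathrm{Reg}_-\ge\tfrac\varepsilon2\mathbb E_-N_2-1,\qquad\mathrm{Reg}_+\ge\tfrac\varepsilon2\mathbb E_+N_1-1.$$
Let $\varepsilon\in[T^{-1/4},1/8]$, with $T$ large. If $\mathbb E_-N_2\ge\log T/(200\varepsilon^2)$, then $\mathrm{Reg}_-\gtrsim\log T/\varepsilon$.

Otherwise $\mathrm{KL}(\mathbb P_-\|\mathbb P_+)\le22\varepsilon^2\,\mathbb E_-N_2\le\frac18\log T$. The Bretagnolle–Huber inequality, $\mathbb P_-(E)+\mathbb P_+(E^c)\ge\frac12e^{-\mathrm{KL}}$ (Lattimore and Szepesvári, 2020, Theorem 14.2), gives
$$\mathbb P_-(N_2\ge T/16)+\mathbb P_+(N_2<T/16)\ge\tfrac12T^{-1/8}.$$
Every transition enters state $0$ with probability at least $1/4$. So $N_1+N_2\ge T/8$ except with exponentially small probability. Hence $\mathrm{Reg}_-+\mathrm{Reg}_+\gtrsim\varepsilon T^{7/8}\gtrsim\log T/\varepsilon$.

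In both cases the positive parts of the two regrets sum to $\gtrsim\log T/\varepsilon$. Integrating over $\varepsilon\in[T^{-1/4},1/8]$ gives $BR_+(T)\gtrsim\log^2T$. ∎

**Proof of Theorem 9(b).** Let every transition be uniform, and let $\tau=1/2$. Action $1$ has $c_0=0$ and $c_1=\frac14+\frac s2$. Action $2$ has $c_0=1$ and $c_1=\frac14+\frac s2-\gamma$. Then $J_*=0$. If $N$ counts the uses of action $2$, we have $BR_+(T)=\mathbb EN$ and
$$V_1(T)+\gamma N=\tfrac14\sum_{t\le T}(2s_t-1).$$
After its first step, the sum is a simple random walk. Its expected positive part is $\Omega(\sqrt T)$. ∎

**Proof of Theorem 9(c).** The actions *stay* and *switch* act deterministically. Let $(c_0,c_1)$ be $(0,1)$ for staying at $0$, $(1,0)$ for staying at $1$, and $(1,1)$ for switching. Let $\tau=1/2$. Now allow any perturbation of $c_0$ and $\tau$ by less than $0.01$ within $[0,1]$.

Put $\lambda=c_0(1,\text{stay})-c_0(0,\text{stay})\in[0.98,1]$. Then $J_*=c_0(1,\text{stay})-\lambda\tau$. The quantity $c_0-J_*+\lambda(c_1-\tau)$ is $0$ for staying and at least $1/2$ for switching. Therefore
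$$\sum_{u\le t}(c_0(x_u)-J_*)+\lambda V_1(t)\ge\tfrac12\,\#\{\text{switches up to }t\}.$$
Let $U=1+\max_{t\le T}\{BR_+(t)+\mathbb EV_1(t)_+\}$. The expected number of switches is at most $2U$. Also $\mathbb EV_1(t)\ge-2U$, and so $\mathbb E|V_1(t)|\le4U$ for all $t\le T$.

A block of $\lceil40U\rceil$ steps without a switch changes $V_1$ by more than $16U$. By Markov's inequality, each block therefore contains a switch with probability at least $1/2$. Thus $2U\ge\frac12\lfloor T/\lceil40U\rceil\rfloor$, which gives $U=\Omega(\sqrt T)$. ∎
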